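# Source Coding of Deep Neural Networks Within a Constant of the Entropy at Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hidden nodes of a feedforward network can be permuted without affecting inference, so a lossless code need only store the network up to such permutations. Basu and Varshney gave codes of this kind for $K$ layers of $N$ nodes with discrete weights. Their guarantees are on expected length and, for sparse networks, can exceed the entropy by order $N\log N$ bits. For fixed depth and alphabet, we give a deterministic polynomial-time code that is within a constant number of bits of the ideal length for every network and every independent, identically distributed weight model, however sparse. When the distribution on the $m+1$ weight values is unknown, the excess is $m\log N+O(1)$ bits, which is optimal. If only the computed function must be preserved, three extra bits suffice at every depth and density, and inference runs directly on the codeword.

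## I. Introduction

Trained networks are commonly quantized and pruned before they are stored. The result is a layered graph with finitely many edge weights, often a very sparse one. The order of its hidden nodes plays no part in inference, and recording that order costs up to $\log N!$ bits per layer of width $N$. When the average degree is bounded, this is a constant fraction of the whole description.

Basu and Varshney [1] studied how to recover these bits, building on codes for multisets [2], [3]. For one layer with labeled inputs they come within two bits of the entropy [1, Thm. 4]. For $K$ layers with binary weights and fixed $p$ they obtain expected length

$$(K-1)N^2H(p)-(K-2)N\log N+O(KN)$$

[1, Thm. 13]. They also analyze a code that sorts one layer at a time [1, Thm. 14]. That code is nearly optimal on average for dense networks, but not for sparse ones. For example, take $K=3$ and edge probability $1/N$. About $N/e$ hidden nodes have no incoming edge and are ordered arbitrarily, although their outgoing edges distinguish a constant fraction of them. Order $N\log N$ bits are lost.

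For general unlabeled graphs, the bounds of Naor [4] and of Choi and Szpankowski [5] have error terms linear in the number of nodes, as do those for spanning-tree extraction [6]. Shuffle coding [7] attains the ideal length when amortized over many graphs, but needs canonical labelings and automorphism groups. Its one-shot and incomplete variants [8] perform well in experiments; we know of no constant worst-case bound for a polynomial-time variant. Delgosha and Anantharam [9] code labeled sparse graphs through bounded-depth neighborhood types, building on [10]. Color refinement leads to canonical labelings of sparse random graphs with high probability [11], [12], but not of every graph.

Our main contribution, Thm. 7, is a polynomial-time code satisfying

$$L(W)\le \log\frac1{P_p[W]}+O_{K,m}(1)\qquad\text{for every network }W.$$

Here $P_p[W]$ is the probability of the class of $W$ under hidden permutations, and the constant depends on neither $N$ nor $p$. The theorem also gives a universal code that is minimax optimal up to an additive constant, and a bound for growing $K$ and $m$. The proof does not solve graph isomorphism. We code the run of color refinement exactly, and show that any part of the network it fails to resolve is regular enough to pay for its own labels.

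### A. Overview

Sec. II fixes the model. Sec. III treats layers with labeled inputs, which suffices for dense networks. Sec. IV develops the code for sparse layered graphs. Sec. V proves the main theorem and gives the inference algorithm, and Sec. VI concludes. Two supporting lemmas are proved in the Appendix.

## II. Feedforward Neural Network Structure

There are $K\ge3$ layers $V_1,\dots,V_K$ of $N\ge2$ nodes each, with union $V$. A network $W$ assigns a color in $\{0,\dots,m\}$ to each of the $M=(K-1)N^2$ pairs of nodes in consecutive layers. Under $P_p$ the colors are independent with law $p$. As in [1, Sec. V], inputs and outputs keep their labels. We write $\log$ for $\log_2$.

**Definition 1.** The *structure* $[W]$ is the orbit of $W$ under permutations within the hidden layers. Its probability is

$$P_p[W]=P_p(W)\,\frac{(N!)^{K-2}}{|\mathrm{Aut}\,W|}.\tag{1}$$

A *code* maps each $W$ to a word of length $L(W)$ in a prefix-free set, from which the decoder recovers some member of $[W]$.

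Every code has $E[L]\ge H([W])$. The codeword may depend on the labeling given to the encoder. Otherwise, for $K\ge4$, an efficient encoder would decide isomorphism of bipartite graphs.

We rename colors so that $0$ is the most likely, and call pairs of any other color *edges*. Put

$$\lambda_c=p_c/p_0,\qquad \lambda=\sum_{c\ge1}\lambda_c,\qquad d=N\lambda .$$

For a graph $G$, let $\|G\|$ be its number of edges and $w(G)$ the product of $\lambda_c$ over its edges. Then $P_p(W)=(1+\lambda)^{-M}w(W)$. We omit the trivial cases $\lambda=0$ and $P_p(W)=0$.

Our encoders send polynomially many symbols. Each symbol has a rational probability that the decoder can compute in polynomial time from the earlier symbols. We call the product $Q$ of these probabilities the *value* of the message. Exact arithmetic coding produces, in polynomial time, a prefix-free word of at most $\log(1/Q)+2$ bits [13, Ch. 13.3]. Choosing among a bounded number of encoders costs $O(1)$ bits.

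## III. Representing Partially-Labeled Bipartite Graphs

When one side of a bipartite graph is labeled, the graph is a multiset of rows. The first claim below is the code of [3] and [1, Alg. 1].

**Lemma 1.** *Consider $n$ independent strings with law $\pi$, whose letter-by-letter conditional probabilities are efficiently computable. A multiset with multiplicities $k_x$ can be sent with value $n!\prod_x\pi(x)^{k_x}/k_x!$.*

*Suppose also that the letters are i.i.d., and that the decoder knows an event $E$ depending only on the number of strings that are not unique. Then the value can be divided by $\Pr(E)$.*

*Proof:* Put the strings in a trie and send its counts level by level. Each count is binomial given those of its parent and earlier siblings, and the product telescopes.

At any stage the strings form independent groups, each with a known prefix and a set of letters still possible next. Strings in different groups differ. The law of the number of non-unique strings in a group depends only on its size, its prefix length, and the number of letters excluded. These laws can be tabulated by convolution, so Bayes' rule gives each symbol's probability conditional on $E$. ∎

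**Theorem 2.** *If $\theta=N^2p_0^N<1$, every $W$ can be sent with value at least $(1-\theta)^{K-2}(N!)^{K-2}P_p(W)$.*

*Proof:* Suppose layer $\ell-1$ has been labeled and hidden layer $\ell$ has $N-j$ distinct rows. Send $j$ with probability $(1-\theta)\theta^j$, and send the distinct rows by Lem. 1. For each remaining row, say which row it copies, with probability $1/N$. The value is

$$(1-\theta)\,N^j(N-j)!\;p_0^{Nj}\prod_{\text{distinct rows}}\pi(x)\ \ge\ (1-\theta)\,N!\prod_{\text{all rows}}\pi(x).$$

Label the layer in the decoder's order and continue. Send the last matrix directly under $p$. ∎

If $\theta>1/2$, then $(1+\lambda)^N<2N^2$, so $d\le3\ln N$ for large $N$. This is the case that remains.

## IV. Unlabeled Layered Graphs

In this section $d\le3\ln N$, and $N$ exceeds an absolute constant. Let $G$ be the subgraph of $W$ induced by a set $R$ with $r_\ell$ nodes in layer $\ell$, and put $M_R=\sum_\ell r_\ell r_{\ell+1}$. Let $\mathcal P_0$ be an ordered partition of $R$ into *cells*, each within one layer, in which inputs and outputs are singletons. The decoder knows the layer and size of each cell and must recover $G$ up to permutations within cells.

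### A. Entropy Bound

In the *Poisson model*, each pair independently receives a Poisson$(\lambda_c)$ number of edges of each color $c\ge1$. The class of $G$ has probability

$$\mu(G,\mathcal P_0)=e^{-\lambda M_R}\,w(G)\,\frac{\prod_{C\in\mathcal P_0}|C|!}{|\mathrm{Aut}(G,\mathcal P_0)|},$$

and our target length is $\log(1/\mu)$. We write $\mu(W)$ when $R=V$ and each hidden layer is one cell. Since $e^{-\lambda}\ge e^{-\lambda^2/2}/(1+\lambda)$,

$$\mu(W)\ge e^{-Kd^2/2}P_p[W].\tag{2}$$

To *name* a node $v$ in a known union of cells $U$, send its cell $C$ with probability $|C|/|U|$ and make $v$ a singleton. This divides $\mu$ by at most $|C|$. So the probability used, times the new $\mu$, is at least the old $\mu$ divided by $|U|$. We say that naming is *charged* $1/|U|$. A set $F$ can be named layer by layer, with one flag bit per node and per layer, for a charge of $2^{-K}(2N)^{-|F|}$.

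**Definition 2.** A partition is *equitable* if nodes in the same cell have the same number of edges of each color to each cell. Given an equitable partition, join two non-singleton cells when an edge runs between them. Each connected class of cells induces a subgraph of $G$, called a *piece*. A piece is *complex* if it has more edges than nodes.

Every partition has a coarsest equitable refinement, which color refinement computes in polynomial time. By double counting edges between adjacent cells, each component of a piece meets all cells of the piece, in proportion to their sizes. Its components therefore have the same ratio of edges to nodes.

It follows that there is no complex piece exactly when the non-singleton cells induce a graph with at most one cycle per component. This property passes to finer equitable partitions. We call $(G,\mathcal P_0)$ *tame* if the coarsest equitable refinement of $\mathcal P_0$ has it.

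**Lemma 3.** *A tame $(G,\mathcal P_0)$ can be sent with value at least $\mu(G,\mathcal P_0)$.*

*Proof:* We send isomorphism invariants, using their conditional probabilities in the Poisson model. All choices follow the order of the cells.

A *state* consists of an ordered partition and, for each color, a division of the node pairs into rectangles $X\times Y$ whose sides are unions of cells. Within each rectangle the degrees are known and constant on cells. Given the symbols sent and the membership of the cells, the model is conditioned on these degrees and nothing else. The rectangles are then independent uniform matchings of half-edges.

*Refining a state.* Suppose a rectangle with $n$ edges has a side $X$ containing more than one cell. Let $C$ be the first such cell, carrying $n_C$ of the edges. For $v\in Y$, let $b_v$ be its degree in the rectangle and $x_v$ its degree to $C$. The vector $(x_v)$, which sums to $n_C$, has probability

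$$\prod_{v\in Y}\binom{b_v}{x_v}\Big/\binom n{n_C}.$$

Send the histogram of $x_v$ on each cell of $Y$, one entry at a time. Then split these cells by $x_v$, and split the rectangle into $C\times Y$ and $(X\setminus C)\times Y$.

To compute the probability of a partial list of entries, assign the announced values to arbitrary nodes of their cells. Let $S_v$ be the set of values still allowed for $v$. Take the coefficient of $z^{n_C}$ in $\prod_v\sum_{x\in S_v}\binom{b_v}xz^x$, multiply by the number of such assignments, and divide by $\binom n{n_C}$. This takes polynomial time.

*The first state.* For each color and pair of consecutive layers, send the number of edges. Use the Poisson law conditioned to be at most $N^2$, which is rational and only increases the value. Given this number, the degree vectors of the two sides are independent multinomials. Send their histograms and split the cells as above, with $1/x!$ in place of $\binom{b_v}x$ and the corresponding normalization.

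*Component sizes.* Each refinement adds a rectangle. After at most $mM$ steps every rectangle is a product of two cells, so the partition is equitable.

Fix a piece and its first cell $C$. A component with $s$ nodes in $C$ has $s_D=s|D|/|C|$ nodes in each cell $D$. Weight a multigraph by the product of the inverse factorials of its edge multiplicities. Let $Z_s$ be the total weight of multigraphs with cell sizes $s_D$ and the degrees of the piece, divided by $\prod_Ds_D!$. Set $Z_s=0$ if some $s_D$ is not an integer. This number is explicit, because a rectangle with $n$ edges and degrees $a_u,b_v$ has total weight $n!/(\prod a_u!\prod b_v!)$.

Define $Z_s^\circ$ by $\sum_{s\ge0}Z_sz^s=\exp\sum_{s\ge1}Z_s^\circ z^s$. By the exponential formula, the probability of having $h_s$ components of each size $s$ is

$$Z_{|C|}^{-1}\prod_s(Z_s^\circ)^{h_s}/h_s!.$$

Send $h_1,h_2,\dots$ in turn, again computing marginals by coefficient extraction.

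*Decoding.* Edges at singletons are determined by the degrees. Each component of a piece has at most one cycle. A tree is recovered by unfolding the degrees from a node of $C$.

For a unicyclic component, repeated deletion of leaves removes whole cells and leaves the cycle. Each remaining cell prescribes exactly two half-edges, each with a color and a target cell. Arriving along one determines the other, so the cycle is determined by its length, which follows from $s$. The attached trees are recovered by unfolding.

The message thus determines the class of $G$. Every member of the class produces the same message, so its value is at least $\mu(G,\mathcal P_0)$. ∎

### B. Lossless Compression Algorithm

We now reduce arbitrary graphs to tame ones. Let $\delta\le1/6$ be a positive absolute constant, fixed in Lem. 5, and put

$$\kappa=\lfloor\delta/\lambda\rfloor\ge \delta N/(2d).$$

A cell is *large* if it has more than $\kappa$ nodes. The first step is in the spirit of Zemlyachenko's valence reduction [14].

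**Lemma 4.** *One can find in polynomial time a set $I$ of at most $\|G\|/\kappa$ nodes with the following property. Let $\mathcal P$ be the coarsest equitable refinement of $\mathcal P_0$ in which the nodes of $I$ are singletons. Then every component of the subgraph induced by the large cells of $\mathcal P$ has at most $\kappa$ nodes.*

*The set $I$ is empty unless the coarsest equitable refinement of $\mathcal P_0$ has a large cell meeting a component of $G$ with more than $\kappa$ nodes.*

*Proof:* Start with $I$ empty. While the subgraph on the large cells has a component with more than $\kappa$ nodes, add a node $v$ of that component to $I$ and refine.

Let $B$ be the largest ball about $v$ in that subgraph with at most $\kappa$ nodes. A breadth-first tree of the next ball has at least $\kappa$ edges, all meeting $B$. After refinement $B$ is a union of cells, by induction on the radius, and none of them is large. So each step removes at least $\kappa$ edges from the subgraph on the large cells. ∎

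Let $T$ be the set of nodes in complex pieces of $\mathcal P$. We will use the following observation.

$(*)$ *An equitable refinement of $\mathcal P_0$ in which all nodes of $I\cup T$ are singletons has no complex piece.*

Indeed, it refines $\mathcal P$, so its non-singleton nodes lie in pieces of $\mathcal P$ that are not complex.

Fix a complex piece $J$ with $t$ nodes, $t+\xi$ edges, $q$ cells and $h$ components. Then $q\le t/2$ and $h\le\xi$. A *bundle* is the nonempty set of all edges of one color between two cells of $J$. It has at least as many edges as either cell has nodes. Every edge leaving $J$ ends at a singleton, which is joined in one color to a whole cell. We call such a pair of cell and singleton an *attachment*.

Repeatedly deleting leaves from $J$ leaves a union of cells with minimum degree at least two and $\sum_v(\deg v-2)=2\xi$. One of these cells has degree at least three, and hence at most $2\xi$ nodes. Take it as the *root cell*.

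In Alg. 1, "unary" means that $x\ge0$ is sent with probability $0.99\cdot0.01^x$.

**Algorithm 1: Describing a complex piece, given the layer of its root cell.**

1. Choose $q-1$ bundles forming a spanning tree on the cells. Send one bit announcing the piece and $2q-1$ bits for the rooted tree. Use one bit per non-root cell for its layer, and $k-1$ bits for each cell size $k\ge2$.
2. For each cell, send in unary its number of attachments and its number of non-tree bundles to the next layer. For each attachment, send one bit for the layer of its singleton. For each non-tree bundle, send its other cell, out of at most $\min(q,N)$ choices.
3. Send the color $c$ of each bundle and attachment with probability $\lambda_c/\lambda$. Send each bundle's size in unary, first subtracting the size of the child cell if it is a tree bundle. The decoder now knows the half-edges at a node of each cell.
4. Extend a spanning forest of the subgraph of $J$ on its large cells to a spanning forest of $J$. Send $h$ in unary. Traverse each tree from a node of the root cell. Mark each half-edge not leading to the parent as leading to a child (probability $0.99$) or as *leftover* (probability $0.01$).
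5. Orient each bundle toward its smaller cell, breaking ties by order. For each leftover edge $f$, send the index of its head in the list of nodes of the target cell in the same tree. If the target cell is large, list only nodes joined to the tail by a forest path through large cells.

Let $n_f$ be the length of the list in Step 5, and $b(f)$ the size of the bundle containing $f$. If the target cell is large, so is the other cell, and the choice of forest puts the head on the list. By Lem. 4,

$$n_f\le\min\{\kappa,\ b(f),\ \text{size of the component of }J\text{ containing }f\}.\tag{3}$$

**Lemma 5.** *Let $w_J$ be the product of $\lambda_c$ over all edges meeting $J$. The value of Alg. 1, multiplied by $1/N$ for each attachment, is at least $(5\lambda)^{-t}w_J$.*

*Proof:* Suppose there are $\rho$ non-tree bundles and $\alpha$ attachments. Step 1 uses at most $2q+t\le2t$ bits. The unary numbers of Step 3 sum to $\xi$ plus the size of the root cell, hence to at most $3\xi$. In particular $\rho\le3\xi$. There are $\xi+h\le2\xi$ leftover edges.

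The factor $0.99$ therefore occurs at most $3t+\rho$ times, and the factor $0.01$ occurs $O(\xi+\alpha)$ times. Apart from the colors, the reciprocal of the quantity in the lemma is at most

$$4.2^{\,t}\,(AN)^\alpha A^\xi\min(q,N)^\rho\prod_fn_f\tag{4}$$

for an absolute constant $A\ge3$ independent of $\delta$. Set $\delta=1/(2A)$ and $\Lambda=1/\lambda\ge N/(3\ln N)$. For large $N$ we have $AN\le\Lambda^2$ and $N\le\Lambda^{1.9}$.

The color probabilities multiply to at least $\prod(\lambda_c/\lambda)$ over all edges meeting $J$. There are at least $t+\xi+2\alpha$ such edges. So it suffices to bound (4) by $5^t\Lambda^{\xi+2\alpha}$. Put

$$\sigma=\sum_{f\text{ leftover}}\log\frac{\Lambda}{An_f}.$$

Since $4.2\cdot2^{1/5}<5$, it is enough to prove

$$\rho\log\min(q,N)+h\log\Lambda\le\sigma+t/5.\tag{5}$$

By (3), every term of $\sigma$ is at least $1$. A term with $n_f\le\Lambda^{0.04}$ is at least $0.95\log\Lambda$. As $b(f)\ge2$, considering whether $b(f)\le\Lambda^{0.04}$ shows that every term is at least $1.9\log\Lambda/b(f)$.

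The sum of $1/b(f)$ over all edges of $J$ is the number of bundles, $q-1+\rho$. A forest edge contributes at most the reciprocal of the size of its child node's cell, so the forest contributes at most $q$. Hence

$$\sigma\ge1.9(\rho-1)\log\Lambda.\tag{6}$$

Let $h_1$ components have at most $\Lambda^{0.04}$ nodes, and let $h_2=h-h_1$. Each component has at least two leftover edges, and $t\ge h_2\Lambda^{0.04}$. Thus

$$\sigma\ge1.9\,h_1\log\Lambda,\qquad 3h_2\log\Lambda\le t/5.\tag{7}$$

If $h_1\ge1$, then $q\le\Lambda^{0.04}$, because every component meets every cell. The left side of (5) is then at most

$$\big(0.04(\rho-1)+1.04h_1+h_2\big)\log\Lambda.$$

If $h_1=0$, it is at most $\big(1.9(\rho-1)+3h_2\big)\log\Lambda$. In both cases (6) and (7) give (5). ∎

**Proposition 6.** *Suppose that $R=V$, or that $r_\ell\le\kappa$ for all $\ell$. Then $G$ can be sent with value at least*

$$2^{|T|/10-2K}\,(2N)^{-|I|}\,\mu(G,\mathcal P_0).$$

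*Proof:* Describe the complex pieces by Alg. 1, grouped by root layer, with one closing bit per layer. Name the nodes of $T$ in the order of their description, each among the nodes of its layer not yet named. With $t_\ell=|T\cap V_\ell|$, the charge is $1/\prod_\ell(r_\ell)_{t_\ell}$, where $(r)_t$ is the falling factorial. Next name the singleton of each attachment, and then $I$.

The decoder now knows all edges meeting $T$. All neighbors of $T$ are singletons, so any equitable refinement of the current partition on $G-T$ extends by singletons to an equitable partition of $G$. By $(*)$, $G-T$ is tame. Send it by Lem. 3.

Deleting $T$ leaves the current automorphism group unchanged, so it multiplies $\mu$ by $e^{\lambda(M_R-M_{R\setminus T})}/\prod_Jw_J$. By Lem. 5, the total value is at least $4^{-K}(2N)^{-|I|}\mu(G,\mathcal P_0)/(5^{|T|}\Phi)$, where

$$\Phi=\lambda^{|T|}\,e^{-\lambda(M_R-M_{R\setminus T})}\prod_\ell(r_\ell)_{t_\ell}.$$

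As $5.4/5>2^{1/10}$, it remains to show $\Phi\le5.4^{-|T|}$. If all $r_\ell\le\kappa$, then $\Phi\le\delta^{|T|}$.

If $R=V$, put $x_\ell=N-t_\ell/2$. Since $t_1=t_K=0$,

$$M-M_{V\setminus T}=2N|T|-\sum_\ell t_\ell t_{\ell+1}\ge2\sum_\ell t_\ell x_\ell.$$

The inequality of arithmetic and geometric means gives $(N)_{t_\ell}\le(x_\ell+\tfrac12)^{t_\ell}$. Each node of $T$ therefore contributes to $\Phi$ a factor of at most

$$\lambda(x_\ell+\tfrac12)e^{-2\lambda x_\ell}\le e^\lambda/(2e)\le1/5.4.\qquad∎$$

## V. Deep Neural Networks

### A. Universal Lossless Compression Algorithm

**Theorem 7.** *There are codes with deterministic polynomial-time encoders and decoders that satisfy the following for every $N$ and every network $W$. In (a) and (b), $K$ and $m$ are fixed, and the constant $c_{K,m}$ depends only on them.*

*(a) For any rational $p$, given as input to both encoder and decoder,*

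$$L(W)\le\log\frac1{P_p[W]}+c_{K,m}.$$

*In particular, $H([W])\le E[L]\le H([W])+c_{K,m}$.*

*(b) Without knowledge of $p$,*

$$L(W)\le\min_p\log\frac1{P_p[W]}+m\log N+c_{K,m}.$$

*No code, efficient or not, satisfies this for all $W$ with $-c_{K,m}$ in place of $c_{K,m}$.*

*(c) For arbitrary $K$ and $m$, without knowledge of $p$ and in time polynomial in $K,m,N$,*

$$L(W)\le\min_p\log\frac1{P_p[W]}+m\log(M+1)+O(K\log^3N),$$

*with an absolute implied constant.*

*Proof:* First suppose that $p$ is known and

$$\|W\|\le8M\lambda+\sqrt N.\tag{8}$$

Call $\log(P_p[W]/Q)$ the *loss* of a message with value $Q$. We show that a loss of $O(K\log^3N)$ is always attainable, and a loss of $O(1)$ when $K$ and $m$ are fixed.

For bounded $N$, sending the labeled network loses $O(K)$. If $\theta\le1/2$, Thm. 2 and (1) give loss at most $K$. Otherwise $d\le3\ln N$, and Lem. 4 applied to $W$ gives $|I|=O(K(1+d^2))$. By Prop. 6 and (2), the loss is at most

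$$O(K(1+d^2))+|I|\log(2N)-|T|/10\ \le\ O(K\log^3N)-|T|/10.\tag{9}$$

Now fix $K$ and $m$, and let $N$ be large. If $|T|\ge\sqrt N$, then (9) is negative. Otherwise $|I\cup T|\log(2N)=O(\sqrt N\log N)$, whereas $\kappa=\Omega(N/\log N)$. Let $d_0$ be the constant of Lem. 9 in the Appendix. There are three cases.

- If $d\ge d_0$, Lem. 9 gives loss $O(1)$.
- If $d<d_0$ and $I\ne\emptyset$, Lem. 10 gives negative loss.
- If $d<d_0$ and $I=\emptyset$, the left side of (9) is $O(1)$.

This proves both claims under (8). Let $n_c$ count the pairs of color $c$ in $W$, and put $\hat p_c=n_c/M$. By (1), $\hat p$ maximizes $P_p[W]$.

*(c)* Send the counts and use $\hat p$, for which (8) holds.

*(a)* Suppose (8) fails. The probability under $p$ of at least $\|W\|$ edges is at most $(eM\lambda/\|W\|)^{\|W\|}\le2^{-\sqrt N}$. Under $\hat p$, the counts of $W$ have probability at least $(M+1)^{-m-1}$ [13, Thm. 11.1.4]. Therefore

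$$P_{\hat p}[W]\ge2^{\sqrt N}(M+1)^{-m-1}P_p[W].$$

For large $N$ this pays for sending the counts and using $\hat p$ instead.

*(b)* Send the most frequent color and rename it $0$. Send $\lfloor\sqrt{n_c}\rfloor$ for $c=1,\dots,m$. This takes $m\log N+O(1)$ bits. Put $n'_c=\lfloor\sqrt{n_c}\rfloor^2$ for $c\ge1$, put $n'_0=M-\sum_{c\ge1}n'_c$, and use $p'=n'/M$.

Color $0$ is still the most likely. For $c\ge1$ we have $0\le n_c-n'_c\le2\sqrt{n'_c}$, so $n_c\le3n'_c$ and (8) holds for $p'$. Bounding relative entropy by $\chi^2$ gives

$$\ln\frac{P_{\hat p}[W]}{P_{p'}[W]}\le\sum_{c:\,n'_c>0}\frac{(n_c-n'_c)^2}{n'_c}\le4m+4m^2.$$

This proves the upper bound.

For the converse, $P_p(W)$ is constant on each structure, so

$$\sum_{[W]}\max_pP_p[W]=\sum_W\max_pP_p(W)=\Theta(M^{m/2}).$$

The last equality is the classical estimate of the Shtarkov sum for $M$ letters from an alphabet of size $m+1$ [15]. Apply Kraft's inequality to one codeword per structure. ∎

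### B. Inference Algorithm

In the sparse case, the code of Thm. 7 must be decoded before use. For inference alone, nodes that necessarily have equal activations need not be distinguished. Merging such nodes is a known reduction [16]. We show that the merged network can be coded with its exact probability.

As in [1], a node applies a common activation function to the weighted sum of its inputs, and arithmetic operations have unit cost.

**Theorem 8.** *For all $K,m,N,p$ and $W$, there is a prefix-free description of at most $\log(1/P_p[W])+3$ bits that determines the function computed by $W$, for every activation function and every assignment of weights to colors. The output is computed in one pass over the description, with $O(mKN^2)$ operations and storage for $O(N+m)$ numbers.*

*Proof:* Put each input in its own class. The *signature* of a node in a later layer lists its number of connections of each color from each class of the preceding layer. The classes of a hidden layer are its sets of nodes with equal signature, in lexicographic order. By induction, nodes in one class have equal activations.

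Given the earlier layers, the signatures in a layer are i.i.d., and each coordinate is binomial given the previous ones. Send their multiset by Lem. 1 for each hidden layer. Send the output signatures in order. The value is the probability of this message. The message depends only on $[W]$, so its value is at least $P_p[W]$. There are polynomially many symbols, so an arithmetic coder with $O(\log(mKN))$-bit registers adds at most one further bit.

For inference, keep the class sizes and activations of the preceding layer, the current level of the trie, and one partial weighted sum per node. Consider a trie node holding $n$ signatures, at a coordinate for a class of size $k$. It has at most $k+1$ children, and each child's count is decoded in $O(n)$ operations. Summing over trie nodes, classes and colors gives $O(mN^2)$ operations per layer. ∎

## VI. Conclusion

For fixed depth and alphabet, the structure of a feedforward network can be coded in polynomial time within a constant of its ideal length, for every network and at every density. The cost of not knowing the weight distribution is $m\log N+O(1)$ bits. The constants in Thm. 7 are large, and we have neither optimized nor implemented the code. Open questions include unequal layer widths, a loss of $O(K)$ for growing depth, and inference directly on the code of Thm. 7 in the sparse case.

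## Appendix

Here $I$ and $T$ are the sets of Sec. IV-B for the whole network $W$, and $N$ is large.

**Lemma 9.** *There is an absolute constant $d_0$ such that, if $d_0\le d\le3\ln N$, every $W$ can be sent with value at least*

$$P_p[W]\cdot\min\left\{2^{-O(K)},\ 2^{\kappa/2-O(Kd^2)}(2N)^{-|I\cup T|}\right\}.$$

*Proof:* Put $S_1=V_1$ and $S_K=V_K$. For $\ell=2,\dots,K-1$, use Lem. 1 to send the multiset of rows of $V_\ell$ against $S_{\ell-1}$. Let $S_\ell$ be the nodes with unique rows, ordered by their rows, and let $R_\ell=V_\ell\setminus S_\ell$. Send the matrix between $S_{K-1}$ and $V_K$ directly. Then, for each group of equal rows in $R_\ell$, send the multiset of its rows against $S_{\ell+1}$.

Let $R=\bigcup R_\ell$ and $G=W[R]$. Let $\mathcal P_0$ group the nodes of each $R_\ell$ that agree in both rows. Only pairs within $R$ remain unknown. The value so far is

$$Q_0=P_p(\text{colors of the known pairs})\,\frac{(N!)^{K-2}}{\prod_{C\in\mathcal P_0}|C|!}.$$

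Automorphisms of $(G,\mathcal P_0)$ extend by the identity to automorphisms of $W$. As in (2), therefore,

$$Q_0\,\mu(G,\mathcal P_0)\ge e^{-\lambda^2M_R/2}P_p[W].\tag{10}$$

If all $|R_\ell|\le\kappa$, then $\lambda^2M_R\le K$ and $G$ has no large cell. Prop. 6 sends $G$ with value at least $4^{-K}\mu(G,\mathcal P_0)$. This gives the first term of the minimum.

Otherwise let $\ell$ be the first layer with $|R_\ell|>\kappa$. Then $s=|S_{\ell-1}|\ge N-\kappa\ge N/2$. The zero row of length $s$ has probability $p_0^s$, and every other row has probability at most $\lambda p_0^s$. Given the earlier rows, a random row therefore repeats one of them with probability at most

$$(1+d)p_0^s\le\eta:=(1+d)e^{-d/3}.$$

The event $|R_\ell|>\kappa$ requires at least $j=\lceil\kappa/2\rceil$ repeats. For $d_0$ large, its probability is at most

$$\binom Nj\eta^j\le(4ed\eta/\delta)^j\le2^{-\kappa/2}.$$

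Announce $\ell$ at the start and code that layer conditionally on this event, by Lem. 1. This multiplies $Q_0$ by at least $2^{\kappa/2}/K$.

Finally, name $(I\cup T)\cap R$. An equitable refinement of the resulting partition of $G$, together with singletons outside $R$, is equitable for $W$. By $(*)$, $G$ is now tame. Lem. 3 and (10) give the second term. ∎

**Lemma 10.** *Fix $K$ and $m$. If $d\le d_0$, $\|W\|=O(N)$ and $I\ne\emptyset$, then $W$ can be sent with value at least $2^{\Omega(N)}(2N)^{-|I\cup T|}P_p[W]$.*

*Proof:* We find an exponentially unlikely statistic of $W$ that has a short description.

Let $s$ and $\Delta$ be constants chosen below, and let $\tau_0(v)$ be the layer of $v$. If $\deg v\le\Delta$, let $\tau_{i+1}(v)$ consist of $\tau_i(v)$ and the multiset of values of $\tau_i$ across the edges at $v$. Otherwise let $\tau_{i+1}(v)=(\tau_i(v),\star)$. Call $\tau_s(v)$ the *type* of $v$.

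There are boundedly many types, and they are constant on the cells of an equitable partition. By Lem. 4, some node in a component with more than $\kappa$ nodes has a type $\tau$ shared by more than $\kappa$ nodes.

*This is unlikely in the Poisson model.* Since $d\le d_0$, the depth-$s$ neighborhood of a given node is within $o(1)$ in total variation of a multitype Poisson branching process. Suppose $\tau$ contains no $\star$. Then it determines the tree of non-backtracking walks to depth $s$. All $s$ generations are nonempty, because the ball of radius $s$ has bounded size and the component does not. Each generation size is Poisson given the earlier generations, and equals a prescribed positive integer with probability at most $1/e$. So a given node has type $\tau$ with probability at most $e^{-s}+o(1)$.

If $\tau$ contains $\star$, it requires a node of degree above $\Delta$ within distance $s$. This has probability tending to zero as $\Delta\to\infty$, uniformly in $N$. Choose $s$ and then $\Delta$ so that both bounds are at most $\delta/(4d_0)$. The number $X$ of nodes of type $\tau$ then has mean at most $\kappa/2$.

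Adding one edge changes boundedly many types, since changes travel at most $s$ steps and only through nodes of degree at most $\Delta$. For any fixed $\varepsilon>0$, the number of edges is within $\varepsilon N$ of its $O(N)$ mean, except with probability $e^{-\Omega(N)}$. Given such a number, the edges are i.i.d., and $X$ has conditional mean at most $3\kappa/4$ if $\varepsilon$ is small. The bounded differences inequality [17] now gives

$$\Pr(X>\kappa)\le e^{-\Omega(N)}.\tag{11}$$

*A short description.* The *record* of a node consists of its type and its numbers of edges of each color to each type. The *profile* is the histogram of records. The edge counts in a record form a vector of bounded dimension $\nu$, and their total over all nodes is $O(N)$. There are $O(\sqrt N)$ possible records with sum at most $N^{1/(2\nu)}$, and $O(N^{1-1/(2\nu)})$ nodes with larger sum. So the profile can be written out in $o(N)$ bits. By (11), its probability is $e^{-\Omega(N)}$.

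*The code.* Name $I\cup T$ and write out the profile. Given the profile, the records are uniformly permuted within each layer. Send their histogram on each cell under the resulting hypergeometric law, and split the cells by record.

Any multigraph with the specified degrees into the type classes has the same $\tau_0,\dots,\tau_s$. This follows by induction, because each $\tau_i$-class is a union of type classes (compare [10]). Conditioning on the records is thus the same as conditioning on these degrees. We have reached a state in the sense of Lem. 3, whose rectangles are products of type classes.

Continue the procedure of that lemma, which succeeds by $(*)$. The symbols after the profile have value equal to their probability conditional on the profile. The total value is therefore at least

$$2^{-o(N)}\,e^{\Omega(N)}\,2^{-K}(2N)^{-|I\cup T|}\mu(W),$$

and (2) completes the proof. ∎
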